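# Weight Normalization Minimizes the Norm It Divides By

Claude

*Autonomous unpublished manuscript*

**Abstract.** On overparametrized least squares, weight normalization (WN) ends near the interpolator of least Euclidean norm. The Euclidean norm plays two roles there: it defines the gradient step, and it is the denominator of the parametrization. We separate these roles by training $x=gw/N(w)$ for an arbitrary norm $N$, and show that the denominator determines the implicit bias. If $c$ is the ratio of the stepsizes for $g$ and $w$, the limit minimizes $N$ among interpolators up to a factor $1+O(\sqrt c)$, and this order is optimal. If the minimum is sharp, the error is exactly zero for all $c$ below an explicit positive threshold. Both guarantees hold for the plain subgradient method with constant stepsizes, which converges linearly. Thus $\ell_1$ normalization solves basis pursuit exactly on every instance, and nuclear normalization recovers low-rank matrices at the Gaussian sample threshold of nuclear norm minimization. Smooth, strictly convex norms give exact convergence of the flow from almost no initialization.

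## 1 Introduction

When a model can fit its data in many ways, the parametrization and the optimizer decide which fit is returned. Weight normalization [Salimans and Kingma, 2016] is a simple instance. It replaces the weights by $x=gw/\|w\|_2$ and trains the scale $g$ and the direction $w$ separately. For least squares, Wu et al. [2020] found an invariant of the resulting flow: as $g$ grows, the component of $w$ in the kernel of the data matrix shrinks. WN therefore ends near the minimum $\ell_2$ norm solution from initializations at which gradient descent does not.

Gradient descent from zero already selects that solution. One might conclude that the bias comes from the Euclidean gradient, and that normalization only helps the method forget its initialization. This can be tested by changing the denominator, as is done in practice with the spectral norm [Miyato et al., 2018; Zhai et al., 2023] and the $\ell_1$ norm [Hoffer et al., 2018; Biswas, 2024]. We ask:

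*Which interpolator do Euclidean gradient steps select when $x=gw/N(w)$ and $N$ is an arbitrary norm?*

**Our Contributions.** We show that the selected interpolator nearly minimizes $N$. For every norm and every data set, we bound the worst-case distance from the limit of the flow to the minimum-$N$ solutions, above and below, by one geometric function evaluated at multiples of $\sqrt c$ (Theorem 2.4). The proof replaces the Euclidean invariant by a barrier, which keeps the scale below its optimal value until the residual is small.

These bounds reveal an effect that the Euclidean case hides. If $N$ has a sharp minimum on the interpolators, the flow converges *exactly* to a minimizer, with a fixed $c>0$ and an initial scale that need not be small (Corollary 2.5). For smooth, strictly convex norms this happens only from a null set of initializations (Proposition 2.6).

We then prove the upper bounds, with a linear rate, for the subgradient iteration with two constant stepsizes (Theorem 3.1). The iteration uses no penalty, projection, schedule or early stopping. It is exact for every polyhedral norm, and it recovers a rank-$q$ matrix of size $d_1\times d_2$ from about $3q(d_1+d_2-q)$ Gaussian measurements. Section 4 compares these guarantees with those known for other parametrizations.

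### 1.1 Setup

Let $A\in\mathbb R^{m\times d}$ have rank $m<d$, let $y\ne0$, and let $L(x)=\frac12\|Ax-y\|^2$, where $\|\cdot\|$ is the Euclidean norm. Let $N$ be any norm, scaled so that
$$\|v\|/\beta\le N(v)\le\|v\|\qquad\text{for all }v.$$
For example, $N=\|\cdot\|_1/\sqrt d$ has $\beta=\sqrt d$. Put $g^*=\min\{N(x):Ax=y\}$, and let $X^*$ be the set of minimizers. Write
$$R(x)=\|Ax-y\|,\qquad D(x)=\operatorname{dist}(x,X^*).$$

**Weight normalization by $N$.** We minimize $h(w,g)=L(gw/N(w))$. To a pair $(w,g)$ we attach
$$u=\frac{w}{N(w)},\quad x=gu,\quad r=y-Ax,\quad s=A^\top r,\quad \lambda=\langle s,u\rangle,\quad a=\frac g{N(w)}.$$
A subgradient $z\in\partial N(w)$ satisfies $\langle z,w\rangle=N(w)$ and $\langle z,v\rangle\le N(v)$ for all $v$, so $\|z\|\le1$. The chain rule gives the following iteration.

> **Algorithm 1 (WN by $N$).** Input: a unit vector $w_0$, a scalar $g_0$, a stepsize $\eta$ and a ratio $c$. For $t=0,1,\dots$, choose any $z_t\in\partial N(w_t)$ and set
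> $$w_{t+1}=w_t+\eta\,a_t(s_t-\lambda_tz_t),\qquad g_{t+1}=g_t+c\eta\,\lambda_t.$$

The vector $s-\lambda z$ is orthogonal to $w$, so $\|w_t\|$ never decreases.

**Units.** From now on we assume $g^*=\|y\|=1$. The general case reduces to this one by replacing $(A,y,g,\eta,c)$ with
$$\big(g^*A/\|y\|,\ \ y/\|y\|,\ \ g/g^*,\ \ \eta\|y\|^2,\ \ c/g^{*2}\big).$$
This substitution is used only in the analysis. Let $\sigma$ be the smallest singular value of $A$ in these units, and let $\kappa=\|A\|/\sigma$. Then $1/(\beta\kappa)\le\sigma\le1$ (Appendix A.1).

**Definition 1.1.** The *critical radius* at slope $\alpha>0$ and the *sharpness* are
$$\rho(\alpha)=\max\{D(x):N(x)\le1,\ R(x)\le\alpha D(x)\},\qquad \mu=\inf_{N(x)\le1,\ x\notin X^*}\frac{R(x)}{D(x)}.$$

The function $\rho$ is nondecreasing and at most $2\beta$. It vanishes for $\alpha<\mu$ and is positive for $\alpha>\mu$. By compactness it tends to zero as $\alpha\to0$. We call the minimum *sharp* if $\mu>0$.

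## 2 Continuous Time Analysis

The continuous time version of Algorithm 1 is the *WN flow*
$$\dot w=a(s-\lambda z),\quad z\in\partial N(w),\qquad \dot g=c\lambda. \tag{1}$$
A solution is a locally absolutely continuous curve satisfying (1) almost everywhere. Solutions exist for all $t\ge0$, and our statements hold for each of them. The proofs for this section are in Appendix A.

**Condition 2.1 (Ratio and initialization).** We have $0<c\le1$, $\|w_0\|=1$, $0<g_0<1$ and $R_0:=R(x_0)<1$. We put
$$K=\max\Big\{2,\ \frac{R_0}{1-g_0^2}\Big\}.$$

So the initial scale is below $g^*$, and the initial loss is below the loss at zero. Both requirements also appear in Wu et al. [2020]. Note that $K=2$ whenever $g_0^2\le1/2$. The first lemma gives convergence and limits how far the flow can travel.

**Lemma 2.2 (Rate and length).** *Let $\|w_0\|=1$ and $G=(\|\dot w\|^2+c\lambda^2)^{1/2}$. Then $\|w_t\|=1$ and $\frac{d}{dt}L(x_t)=-G^2$ almost everywhere. If $|g_t|\ge b>0$ for all $t\ge T$, then with $\theta=(b^{-2}+c^{-1})^{1/2}$,*
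$$R_t\le R_T\,e^{-\sigma^2(t-T)/\theta^2}\quad(t\ge T),\qquad \int_T^\infty G\,dt\le\frac{\theta R_T}{\sigma}.$$

To see why $N$ should decrease, let $\perp$ denote projection onto $\ker A$. Since $s^\perp=0$, equation (1) gives
$$\dot w^\perp=-\frac{d}{dt}\Big(\frac{g^2}{2c}\Big)\,\frac{z^\perp}{N(w)}.$$
In the directions that the data do not see, $w$ performs subgradient descent on $\log N$, with $g^2/2c$ as its clock. For the Euclidean norm $z=w$, and this equation integrates to the invariant of Wu et al. For a general norm it does not integrate, and the clock can run backwards. We use an inequality that tolerates both difficulties.

**Lemma 2.3 (Barrier).** *Assume Condition 2.1 and let $\alpha=\sqrt{8Kc}$. Up to and including the first time at which $g_t=1$,*
$$\Phi_t:=R_t-K(1-g_t^2)\le\alpha\rho(\alpha).$$

The scale can thus reach $g^*$ only after the residual has dropped to $\alpha\rho(\alpha)$. By Lemma 2.2, little motion remains at that point.

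**Theorem 2.4 (WN flow solution).** *Under Condition 2.1, $x_t$ converges exponentially fast to a point $x_\infty$ with $Ax_\infty=y$.*

***Part I.*** *With $\rho=\rho(\sqrt{8Kc})$,*
$$N(x_\infty)\le1+\frac{4\sqrt{Kc}}{\sigma}\,\rho,\qquad D(x_\infty)\le\frac{13\beta^2\sqrt K}{\sigma}\,\rho.$$

***Part II.*** *For every $N,A,y$ and $c\in(0,1]$, some initialization satisfying Condition 2.1 with $K=2$ has*
$$D(x_\infty)\ge\frac12\,\rho\Big(\frac{\sigma\sqrt c}{30\beta^2}\Big).$$

The properties of $\rho$ listed after Definition 1.1 now give the following.

**Corollary 2.5 (Approximate and exact minimization).** *Assume Condition 2.1.*

*(a) For every norm, $N(x_\infty)\le1+8\beta\sqrt{Kc}/\sigma$.*

*(b) If $c<\mu^2/(8K)$, then $x_\infty\in X^*$.*

*(c) If $c>(30\beta^2\mu/\sigma)^2$, then $x_\infty\notin X^*$ for some initialization with $K=2$.*

Hence some ratio $c\in(0,1]$ is exact for all initializations with $K=2$ if and only if the minimum is sharp. The threshold is $\mu^2$, up to factors depending only on $\beta$ and $\kappa$. For smooth norms, failure of exactness is also typical.

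**Proposition 2.6 (Smooth norms).** *Suppose that $N$ is $C^2$ away from the origin and that $X^*=\{x^*\}$. For every $c>0$, the set of $(w_0,g_0)\in S^{d-1}\times\mathbb R$ from which $x_t\to x^*$ has measure zero.*

The geometry of the gradient step affects only the constants. Suppose the update of $w$ is multiplied by a fixed positive definite matrix $M$. Then $M^{-1/2}w$ follows (1) for the matrix $AM^{1/2}$ and the norm $N(M^{1/2}\,\cdot)$, whose minimum norm solutions map back to $X^*$. So changing the metric leaves the target unchanged, while changing the denominator moves it.

**A Concrete Example.** Let $d=2$, $N=\|\cdot\|_1/\sqrt2$, $A=(1,\,1-\varepsilon)/\sqrt2$ and $y=1$, with $0<\varepsilon<1$. Then $x^*=(\sqrt2,0)$, $\beta=\sqrt2$ and $\sigma\ge1/\sqrt2$. If $N(x)\le1$, then $p=\sqrt2-x[1]$ is at least $|x[2]|$, so $R\ge\varepsilon p/\sqrt2$ and $D\le\sqrt2\,p$. The point $(0,\sqrt2)$ has $R=\varepsilon$ and $D=2$. Thus $\mu=\varepsilon/2$ and $\rho(\varepsilon/2)\ge2$. The flow finds $x^*$ exactly when $c<\varepsilon^2/(32K)$.

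Now take $\varepsilon=\sqrt c/50$. Part II gives a trajectory with $D(x_\infty)\ge1$. Every interpolator has the form $x^*+\zeta(\varepsilon-1,1)$, with $D\le\sqrt2|\zeta|$ and $N\ge1+\varepsilon|\zeta|/\sqrt2$. Therefore $N(x_\infty)\ge1+\sqrt c/100$, and the order $\sqrt c$ in Corollary 2.5(a) cannot be improved.

## 3 Discrete Time Analysis

A subgradient method with a constant stepsize usually oscillates around the kinks of its objective. Algorithm 1 can also cross kinks repeatedly, and its loss need not decrease at each step. However, the discontinuous term $z_t$ is multiplied by $\lambda_t=O(R_t)$, so the oscillations shrink with the residual.

**Theorem 3.1 (Convergence with constant stepsizes).** *There is a fixed polynomial $\Lambda$ in $\beta,\kappa,K$ and $1/(1-R_0)$ with the following property. Assume Condition 2.1 and $0<\eta\le c^2/\Lambda$. For every choice of subgradients, Algorithm 1 converges to an interpolator $x_\infty$, and*
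$$\|x_t-x_\infty\|\le\frac{\Lambda}{\sqrt c}\,e^{-c\eta t/\Lambda}.$$
*With $\rho=\rho(24\sqrt{Kc})$, the limit satisfies*
$$N(x_\infty)\le1+\Lambda\sqrt c\,\rho,\qquad D(x_\infty)\le\Lambda\rho.$$
*In particular, $x_\infty\in X^*$ whenever $c<\mu^2/(576K)$.*

The bounds on the limit contain no discretization error. The proof, in Appendix B, groups the iterations into blocks of length about $\eta^{-1/2}$. Within a block, the method is close to subgradient descent on a fixed function that is either convex or concave. In both cases the estimates of Section 2 hold at a suitably chosen end of the block.

An admissible start can be computed from the data. Take $x_0=A^\top y/(2\beta\|A\|^2)$, $w_0=x_0/\|x_0\|$ and $g_0=N(x_0)$. Then $g_0\le1/2$, $K=2$ and $R_0\le1-1/(2\beta\kappa^2)$. If $\mu>0$, the choices $c=\mu^2/1200$ and $\eta=c^2/\Lambda$ give $D(x_t)\le\delta$ after $\mathrm{poly}(\beta,\kappa,1/\mu)\log(2/\delta)$ iterations, for any $\delta\in(0,1)$. We next give two settings in which $\mu>0$.

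**Polyhedral Norms.** Suppose the unit ball of $N$ is a polytope. Then $X^*$ is the solution set of $Ax=y$ together with the finitely many linear inequalities defining the ball. Hoffman [1952] proved that the distance to the solution set of a consistent linear system is at most a constant times the violation of its constraints. Inside the ball only $Ax=y$ can be violated, so $\mu>0$.

**Corollary 3.2 (Basis pursuit).** *Let $N$ be polyhedral, for example a multiple of $\ell_1$ or $\ell_\infty$. For every $A,y$ and every initialization as in Condition 2.1, there is $c_0>0$ such that Algorithm 1 with $c\le c_0$ and $\eta\le c^2/\Lambda$ converges linearly to an exact minimum-$N$ interpolator.*

The minimizer need not be unique, and no incoherence condition is needed.

**Gaussian Data Matrix.** In the original units, let $A$ have independent standard normal entries, and let $y=Ax^\natural$ for a fixed $x^\natural\neq0$. Let $\mathcal C$ be the cone generated by $\{x-x^\natural:N(x)\le N(x^\natural)\}$. Its Gaussian width is $\omega=\mathbb E\sup\{\langle\xi,v\rangle:v\in\mathcal C,\|v\|=1\}$, where $\xi$ is standard normal.

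Gordon's theorem, in the form given by Tropp [2015], states that for $\ell>0$, with probability at least $1-e^{-\ell^2/2}$,
$$\|Av\|\ge\nu\|v\|\ \text{ for all }v\in\mathcal C,\qquad \nu=\sqrt{m-1}-\omega-\ell.$$
If $\nu>0$, this gives $X^*=\{x^\natural\}$. After the change of units it gives $\mu\ge\nu N(x^\natural)/\|Ax^\natural\|$, with the right side evaluated in the original units.

**Corollary 3.3 (Exact recovery).** *Let $N$ be any norm and let $m>(\omega+\ell)^2+1$. With probability at least $1-e^{-\ell^2/2}$ we have $\mu>0$, and Algorithm 1 converges linearly to $x^\natural$ whenever Condition 2.1 holds, $c<\mu^2/(576K)$ and $\eta\le c^2/\Lambda$.*

Chandrasekaran et al. [2012] show that $\omega^2\le2q\log(d/q)+5q/4$ for the $\ell_1$ norm at a $q$-sparse vector. They also show that $\omega^2\le3q(d_1+d_2-q)$ for the nuclear norm at a $d_1\times d_2$ matrix of rank $q$. Explicit minimization of $N$ has its own phase transition at $m\approx\omega^2$ [Amelunxen et al., 2014].

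## 4 Discussion

**Limitations.** We treat a linear model with a single scale. The stepsize bound in Theorem 3.1 is polynomial but conservative, and we do not claim that Algorithm 1 competes with dedicated convex solvers. The lower bound in Theorem 2.4 concerns the worst initialization. A fixed initialization can do better: for the Euclidean norm, the invariant gives an error exponentially small in $1/c$. Some upper bound on $g_0$ is necessary, because every interpolator is stationary.

**Related Work.**

*Euclidean weight normalization.* The closest work is Wu et al. [2020], from which we take the model, the ratio $c$ and the regime $g_0<g^*$. Their discrete time results concern a projected variant with two stages. Vega et al. [2026] allow a general function of the scale, keep the Euclidean denominator, and describe the limit as a Bregman projection.

Chou et al. [2023] combine Euclidean WN with a diagonal linear network. Their flow approximately minimizes the $\ell_1$ norm over nonnegative interpolators, with an error bound that is positive at every positive ratio. Corollary 3.2 is exact, allows both signs, and holds in discrete time. Wei et al. [2026] prove exact linear convergence for a Stiefel version of WN in matrix sensing. They assume a restricted isometry property under which the target is the only interpolator of the permitted rank, and their sample bound is a high-degree polynomial. Corollary 3.3 needs $O(q(d_1+d_2))$ samples and restricts no rank.

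*Other denominators.* The parametrization itself is not new. Miyato et al. [2018] compute the gradient for the spectral norm and interpret the term $\lambda z$ as an adaptive penalty. Biswas [2024] observes that $\ell_1$ normalization can attract coordinates to zero, and reports nearly sparse networks. We know of no earlier result identifying the interpolator that these methods select.

*Implicit regularization by factorization.* Diagonal networks approach $\ell_1$ minimization as the initialization tends to zero [Woodworth et al., 2020]. Gunasekar et al. [2017] conjectured the analogous statement for the nuclear norm, and Li et al. [2021] gave a counterexample. The recovery guarantees of Li et al. [2018] and Stöger and Soltanolkotabi [2021] use small initialization and a number of samples quadratic in the rank.

*Convex optimization.* Growing norm balls appear explicitly in projected gradient and level-set methods [Daubechies et al., 2008; Aravkin et al., 2016]. When $g^*$ is known, projected gradient descent converges linearly near the Gaussian threshold [Oymak et al., 2018]. Radial rescaling replaces projection in the method of Renegar [2016]. Exactness at a positive parameter value has a counterpart in exact regularization [Friedlander and Tseng, 2007].

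*Proof techniques.* Critical radii of the kind in Definition 1.1 are standard in signal recovery [Mendelson et al., 2007]. Lemma 2.2 is a Łojasiewicz length argument. Proposition 2.6 is a stable manifold argument in the spirit of Lee et al. [2016]. Appendix B compares the subgradient method with one of its own earlier iterates, a device used by Shamir and Zhang [2013].

## A Proofs for Section 2

### A.1 Elementary inequalities

The point $x+A^\dagger r$ interpolates, so
$$N(x)\ge1-R(x)/\sigma. \tag{2}$$
Taking $x=0$ gives $\sigma\le1$, and hence $\|A\|\le\kappa$. For $x^*\in X^*$ we have $1=\|Ax^*\|\le\beta\|A\|$, so $\sigma\ge1/(\beta\kappa)$. Since $1-R\le\|Ax\|\le\beta\kappa|g|$,
$$R\le R_0\quad\Longrightarrow\quad|g|\ge g_-:=\frac{1-R_0}{\beta\kappa}. \tag{3}$$
Next,
$$g\lambda=\langle r,Ax\rangle=\langle r,y\rangle-R^2\le R. \tag{4}$$
For $x^*\in X^*$ we have $\langle s,x^*\rangle=\langle r,y\rangle$. So if $0<g\le1$ and $R\ge2(1-g)$, then
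$$g\big(\langle s,x^*\rangle-\lambda\big)=R^2-(1-g)\langle r,y\rangle\ge R^2/2. \tag{5}$$
For $N(x)\le1$, Definition 1.1 gives
$$R\le\alpha D\ \Longrightarrow\ R\le\alpha\rho(\alpha),\qquad\text{and always}\qquad D\le\max\{\rho(\alpha),R/\alpha\}. \tag{6}$$
Finally, let $\|w\|,\|w'\|\ge1$. The identity $N(w)(u-u')=w-w'+(N(w')-N(w))u'$ gives
$$\|u-u'\|\le2\beta^2\|w-w'\|,\qquad\|x-x'\|\le\beta|g-g'|+2\beta^2|g'|\,\|w-w'\|. \tag{7}$$

### A.2 Proof of Lemma 2.2

Since $\dot w\perp w$, the norm $\|w_t\|$ is constant. For fixed $t$, the function $t'\mapsto N(w_{t'})-\langle z_t,w_{t'}\rangle$ is minimized at $t'=t$. Hence $\frac d{dt}N(w_t)=\langle z_t,\dot w_t\rangle$ almost everywhere. It follows that $\dot x=\dot g\,u+a(\dot w-\langle z,\dot w\rangle u)$, and
$$\tfrac d{dt}L=-\langle s,\dot x\rangle=-c\lambda^2-a\langle s-\lambda z,\dot w\rangle=-G^2.$$
Since $N(w)\le1$, we have $|a|\ge|g|\ge b$ for $t\ge T$. By Cauchy–Schwarz,
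$$\sigma R\le\|s\|\le\|\dot w\|/b+|\lambda|\le\theta G.$$
While $R>0$, this gives $-\dot R=G^2/R\ge\sigma G/\theta\ge\sigma^2R/\theta^2$. If $R=0$, then $G=0$. Integrating proves both bounds. ∎

The right side of (1) is upper semicontinuous with nonempty compact convex values, so local solutions exist [Filippov, 1988]. They extend to all times because $\|w\|=1$ and $|\dot g|\le c\beta\kappa R_0$.

### A.3 Proof of Lemma 2.3

By (3) and continuity, $g_t>0$. Since $\Phi_0\le0$, it suffices to show that $\dot\Phi=\dot R+2Kcg\lambda\le0$ at almost every time with $g\le1$ and $\Phi>\alpha\rho(\alpha)$. This is clear if $\lambda\le0$, so let $\lambda>0$.

At such a time $R>K(1-g^2)\ge2(1-g)$. Also $R>\alpha\rho(\alpha)$, so $R>\alpha D>0$ by (6). Let $x^*$ be the point of $X^*$ nearest to $x$. Using $\dot w\perp x$, $\langle z,x^*\rangle\le1$, $a\ge g$ and (5), we get
$$\|\dot w\|D\ge\langle\dot w,x^*-x\rangle=a\big(\langle s,x^*\rangle-\lambda\langle z,x^*\rangle\big)\ge R^2/2.$$
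Therefore, by (4),
$$-\dot R\ge\frac{\|\dot w\|^2}{R}\ge\frac{R^3}{4D^2}\ge\frac{\alpha^2R}4=2KcR\ge2Kcg\lambda.\qquad∎$$

### A.4 Proof of Theorem 2.4

By (3), Lemma 2.2 applies with $b=g_-$. Since $\|\dot w\|\le G$ and $|\dot g|\le\sqrt c\,G$, the flow converges exponentially fast to an interpolator. If $g_T\le1$, then (7) gives
$$\|x_\infty-x_T\|\le3\beta^2\int_T^\infty G\,dt. \tag{8}$$

**Part I.** If $g_\infty\le1$, then $x_\infty\in X^*$ and we are done. Otherwise let $T$ be the last time at which $g=1$, and put $\alpha=\sqrt{8Kc}$. Lemma 2.3 gives $R\le\alpha\rho$ at the first such time. Since $R$ is nonincreasing, $R_T\le\alpha\rho$, and then $D(x_T)\le\rho$ by (6).

After time $T$ we have $g\ge1$, so Lemma 2.2 yields
$$\int_T^\infty G\,dt\le\sqrt{\frac2c}\,\frac{\alpha\rho}\sigma=\frac{4\sqrt K\rho}\sigma.$$
The bound on $N(x_\infty)=g_\infty$ follows from $|\dot g|\le\sqrt c\,G$. By (8), $D(x_\infty)\le\rho+12\beta^2\sqrt K\rho/\sigma$, which gives the second bound.

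**Part II.** Let $\alpha=\sigma\sqrt c/(30\beta^2)$. We may assume $\rho(\alpha)>0$. Choose $\bar x$ attaining $\rho(\alpha)$ and put $\varepsilon=R(\bar x)$. Then $0<\varepsilon\le\alpha\rho(\alpha)\le\sigma/15$.

Start at $x_0=(1-\varepsilon)\bar x$. Then $g_0\le1-\varepsilon$ and $R_0\le2\varepsilon-\varepsilon^2\le1-g_0^2$, so Condition 2.1 holds with $K=2$. Since $R_0\le\sigma/2$, inequality (2) gives $g_t\ge1/2$ for all $t$. By Lemma 2.2 and (8),
$$\|x_\infty-\bar x\|\le3\beta^2\sqrt{\frac5c}\,\frac{2\varepsilon}\sigma+\beta\varepsilon\le\frac{15\beta^2\varepsilon}{\sigma\sqrt c}\le\frac{\rho(\alpha)}2.$$
As $D(\bar x)=\rho(\alpha)$, the claim follows. ∎

### A.5 Proof of Proposition 2.6

In the variables $(w,g/\sqrt c)$, equation (1) is the gradient flow of a $C^2$ function on the $d$-dimensional manifold $S^{d-1}\times\mathbb R$. If $x_t\to x^*$, the parameters converge to one of two points $\pm p^*$. By symmetry it suffices to treat $p^*$.

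The residual vanishes at $p^*$, so the Hessian there is $H=J^\top J$, where $J\neq0$ is the differential of the residual. Thus $H$ has rank at most $m<d$. Let $\gamma_1$ be its smallest positive eigenvalue. By Lemma 2.2 with $b=1/2$, every trajectory converging to $p^*$ does so at rate $O(e^{-\gamma_2t})$, where $\gamma_2=\sigma^2/(4+1/c)$.

Fix $0<\varepsilon<\frac12\min\{\gamma_1,\gamma_2\}$. In normal coordinates, choose a ball $U$ around $p^*$ on which the derivative of the vector field is within $\varepsilon$ of $-H$. Let $Z$ be the set of points whose trajectories stay in $U$ and converge to $p^*$. The difference $v$ of two distinct such trajectories never vanishes, and $\|\dot v+Hv\|\le\varepsilon\|v\|$. Split $v=v^0+v^+$ along the kernel and range of $H$. Then
$$\tfrac12\tfrac d{dt}\big(\|v^0\|^2-\|v^+\|^2\big)\ge\gamma_1\|v^+\|^2-\varepsilon\|v\|^2,$$
which is positive when $\|v^0\|=\|v^+\|$. So if $\|v^0\|>\|v^+\|$ initially, this persists. In that case $\frac d{dt}\|v^0\|\ge-\sqrt2\,\varepsilon\|v^0\|$, contradicting decay at rate $\gamma_2$.

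Hence $Z$ is a Lipschitz graph over a subset of the range of $H$, and has measure zero. Every trajectory converging to $p^*$ lies in $Z$ at some integer time. The flow maps are $C^1$ local diffeomorphisms, so the initial points of these trajectories form a countable union of null sets. ∎

## B Proof of Theorem 3.1

Define $g_-$ as in (3), and put
$$B=\frac{1+4/g_-^2}{\sigma^2},\qquad g_+=1+16\beta\kappa B,\qquad\alpha=24\sqrt{Kc},\qquad n=\lceil\eta^{-1/2}\rceil,\qquad\tau=n\eta.$$
In this appendix $O(\cdot)$ hides only polynomial factors in $\beta,\kappa,K$ and $1/(1-R_0)$. These factors do not depend on $c$, $\eta$ or $\Lambda$. In particular $B$, $g_+$ and $1/g_-$ are $O(1)$.

We have $\eta\le\tau^2$ and $\tau\le2c/\sqrt\Lambda$. By choosing the polynomial $\Lambda$ large enough, we may therefore assume that each of the finitely many terms of size $O(\tau/c)$ below is as small as needed.

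Call $(w,g)$ *good* if $1\le\|w\|\le2$, $g_-\le g\le g_+$ and $0<R\le R_0$. As before, $\Phi=R-K(1-g^2)$. In the next lemma and its proof, unindexed symbols refer to a good starting state, and an index $j\ge1$ refers to the state $j$ steps later.

### B.1 One block of iterations

**Lemma B.1 (Block estimate).** *From a good state, all steps $j\le2n$ satisfy $\|x_j-x\|=O(\tau R)$, $R/2\le R_j\le2R$ and $g_j>0$. Moreover, for some $k\in[n,2n)$, the decrease $\Delta=R-R_k$ satisfies:*

1. $\Delta\ge c\tau R/(4B)$;
2. $|g_k-g|\le16\beta\kappa B\Delta$ *and* $\|w_k-w\|=O(\Delta/\sqrt c)$;
3. $0\le\|w_k\|^2-\|w\|^2=O(\eta\Delta/c)$;
4. *if $g\le1$, then* $\Phi_k\le\max\{\Phi,\,2\alpha\rho(\alpha)\}$.

*Proof.* In sums and minima over $j$, the index $0$ denotes the starting state.

**Step 1: freezing the residual.** While $|g_j|\le2g_+$ and $R_j\le2R$, one step changes $w$ and $g$ by $O(\eta R)$. By (7), it changes $u$, $x$ and $r$ by $O(\eta R)$ as well. By induction, for all $j\le2n$, each of $w_j,g_j,u_j,x_j,r_j,s_j,\lambda_j,a_j$ is within $O(\tau R)$ of its starting value. This proves the first assertion, and also gives
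$$g_j-g=cj\eta\lambda+O(c\tau^2R). \tag{9}$$

Define
$$F(v)=a\big(\lambda N(v)-\langle s,v\rangle\big),\qquad f_j=a(\lambda z_j-s).$$
The function $F$ is positively homogeneous and $O(R)$-Lipschitz, with $F(w)=F(x)=0$. The update reads
$$w_{j+1}=w_j-\eta(f_j+e_j),\qquad\|f_j\|=O(R),\quad\|e_j\|=O(\tau R).$$
We have the exact identities
$$\langle s,x_j-x\rangle=(g_j-g)\lambda-\frac{a_j}aF(w_j),\qquad L(x_j)-L(x)=-\langle s,x_j-x\rangle+\tfrac12\|r_j-r\|^2.$$
Since $F(w_j)=O(\tau R^2)$ and $a_j/a=1+O(\tau R)$, they combine with (9) to give
$$L(x_j)-L(x)=F(w_j)-cj\eta\lambda^2+O(\tau^2R^2). \tag{10}$$

**Step 2: descent of $F$.** Let $x^*$ be the point of $X^*$ nearest to $x$. Put
$$S=\begin{cases}\max\{0,\ a(\|s\|-|\lambda|)\}&\text{if }\lambda\le0,\\ \max\{0,\ a(\|s\|-\lambda),\ -F(x^*)/D\}&\text{if }\lambda>0.\end{cases}$$
The Lipschitz bound on $F$ gives $S=O(R)$. We claim that some $k\in[n,2n)$ satisfies
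$$F(w_k)\le-\tfrac12\tau S^2+O(\tau^2R^2),\qquad\|w_k-w\|^2\le-4\tau F(w_k)+O(\tau^3R^2). \tag{11}$$

*Case $\lambda\le0$.* Here $F$ is concave, $f_j$ is a supergradient at $w_j$, and $\|f_j\|\ge S$. Let $E=\eta\sum_{j<n}\|f_j\|^2\ge\tau S^2$. Summing the supergradient inequalities gives $F(w_n)\le-E+O(\tau^2R^2)$. Cauchy–Schwarz gives $\|w_n-w\|^2\le\tau E+O(\tau^3R^2)$. Since $\tau E\le4\tau E$, (11) holds with $k=n$.

*Case $\lambda>0$.* Here $F$ is convex and subadditive, and $f_j$ is a subgradient at $w_j$. Let $\|v-w\|=O(\tau R)$. Expanding the square and using $\eta\le\tau^2$, we get
$$\|w_{j+1}-v\|^2\le\|w_j-v\|^2-2\eta\big(F(w_j)-F(v)\big)+O(\eta\tau^2R^2). \tag{12}$$
There is a point $v$ with $\|v-w\|=\tau S$ and $F(v)\le-\tau S^2$:

- If $S=0$, take $v=w$.
- If $S=a(\|s\|-\lambda)$, take $v=w+\tau Ss/\|s\|$ and use subadditivity.
- If $S=-F(x^*)/D$, take $v=w+\zeta(x^*-x)$ with $\zeta=\tau S/D$. Since $R\le\kappa D$, we have $\zeta=O(\tau)$, so $\zeta\le1/a$. Then $v=(1/a-\zeta)x+\zeta x^*$, and $F(v)\le\zeta F(x^*)=-\tau S^2$.

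Let $i$ minimize $F(w_j)$ over $0\le j<n$, and let $k$ minimize it over $n\le j<2n$. Summing (12) over $j<n$ with this $v$ gives
$$F(w_i)\le-\tfrac12\tau S^2+O(\tau^2R^2).$$
Next sum (12) over $i\le j<2n$ with $v=w_i$. The differences $F(w_j)-F(w_i)$ with $j<n$ are nonnegative, so $F(w_k)\le F(w_i)+O(\tau^2R^2)$. This proves the first half of (11). It also shows that $F(w_k)\le F_{\min}+O(\tau^2R^2)$, where $F_{\min}=\min_{j<2n}F(w_j)\le0$.

Finally, summing (12) over $j<k$ with $v=w$ gives $\|w_k-w\|^2\le-4\tau F_{\min}+O(\tau^3R^2)$. This proves the second half.

**Step 3: items 1–3.** Let $Q=c\lambda^2+S^2$. We have $\sigma R\le\|s\|\le|\lambda|+S/a$ and $a\ge g_-/2$, so Cauchy–Schwarz gives $Q\ge cR^2/B$. By (10) and (11),
$$R\Delta\ge L(x)-L(x_k)\ge\tfrac12\tau Q-O(\tau^2R^2)\ge\tfrac14\tau Q. \tag{13}$$
This proves item 1. Since $|\lambda_j|\le2\beta\kappa R$, we get $|g_k-g|\le4\beta\kappa c\tau R\le16\beta\kappa B\Delta$.

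By (10) and item 1, $-F(w_k)\le R\Delta+O(\tau^2R^2)=O(R\Delta)$. Then (11) gives $\|w_k-w\|^2=O(\tau R\Delta)=O(\Delta^2/c)$, which completes item 2.

Each step is orthogonal to the current $w_j$, so
$$\|w_k\|^2-\|w\|^2=\sum_{j<k}\|w_{j+1}-w_j\|^2=O(\eta\tau R^2)=O(\eta\Delta/c).$$
This is item 3.

**Step 4: the barrier.** Let $g\le1$. By (9), $g_k^2-g^2=2ck\eta g\lambda+O(c\tau^2R)$. By item 1, $K$ times the error term is $O(\tau\Delta)$, hence at most $\Delta/2$. With (4) we obtain
$$\Phi_k\le\Phi-\Delta/2+4Kc\tau R\cdot\mathbf 1\{\lambda>0\}.$$
This settles the case $\lambda\le0$. For $\lambda>0$ there are three possibilities.

- If $R<2(1-g)$, then $K(1-g^2)\ge KR(1+g)/2\ge R+KRg_-/2$. So $\Phi_k\le KR(4c\tau-g_-/2)\le0$.
- If $R\le\alpha D$, then (6) gives $\Phi_k\le(1+4Kc\tau)R\le2\alpha\rho(\alpha)$.
- Otherwise (5) applies. Since $N(w)\le2$, we have $-F(x^*)=a(\langle s,x^*\rangle-\lambda)\ge R^2/4$, and hence $S\ge\alpha R/4$. By (13), $\Delta\ge\tau\alpha^2R/64=9Kc\tau R$, so $\Phi_k\le\Phi$. ∎

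### B.2 Concatenating the blocks

The initial state is good; in particular $R_0>0$ because $g_0<1$. Apply Lemma B.1 repeatedly, and call time $0$ and the ends of the blocks *checkpoints*.

The decreases $\Delta$ sum to at most $R_0<1$. Items 2 and 3 therefore give $g\le g_+$ and $1\le\|w\|^2\le1+O(\eta/c)\le4$ at each new checkpoint. There we also have $g>0$ and $0<R\le R_0$, so $g\ge g_-$ by (3). By induction, all checkpoints are good.

Each block has fewer than $2n$ steps, so item 1 gives $R_t\le e^{-c\eta t/(8B)}$ at every checkpoint $t$. Summing item 2 and using (7) shows that the checkpoints converge to an interpolator $x_\infty$, with
$$|g_\infty-g_t|=O(R_t),\qquad\|x_\infty-x_t\|=O(R_t/\sqrt c). \tag{14}$$
Within the block starting at $t$, the iterates move by $O(\tau R_t)$. This proves convergence of the whole sequence at the stated rate.

If $g_\infty\le1$, then $x_\infty\in X^*$. Otherwise let $t'$ be the first checkpoint with $g_{t'}>1$, and let $t$ be the preceding one. Write $\rho=\rho(\alpha)$. Since $\Phi_0\le0$, item 4 gives $R_{t'}\le\Phi_{t'}\le2\alpha\rho$. Hence $R_t\le4\alpha\rho$, and $D(x_t)\le4\rho$ by (6). Since $g_t\le1$ and $\alpha=O(\sqrt c)$, equation (14) yields
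$$N(x_\infty)-1=O(\sqrt c\,\rho),\qquad D(x_\infty)=O(\rho).$$
If $c<\mu^2/(576K)$, then $\alpha<\mu$, so $\rho=0$ and $x_\infty\in X^*$. ∎
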